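\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{proposition}[subsection]{Proposition}
\newtheorem{corollary}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[subsection]{Remark}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\iph}[2]{\langle #1,#2\rangle_{\cH}}
\newcommand{\nh}[1]{\|#1\|_{\cH}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\title[Temporal decay in the optimal control of a kinetic equation]
{Temporal decay in the optimal control of a kinetic equation:\\
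a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the temporal decay theorem of Pim, Pryer and Trenam for the
hypocoercive optimality system of the Kolmogorov equation, with zero
initial state and unconstrained distributed control. That theorem bounds
the sum of a terminal state term and an initial adjoint term. As printed
it is false: for all admissible parameters, a smooth solution violates it
on every sufficiently long time interval. We prove a corrected theorem,
under the same hypotheses, from a single differential inequality. It
contains the stated bound for the terminal state, with one third of the
constant. The adjoint term acquires a factor that is exponentially small
in the terminal time, and the order of this factor cannot be improved.
\end{abstract}

\maketitle

\section{Introduction}

Kinetic equations occur as constraints in optimisation when a distribution
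of particles is to be steered, for instance towards a prescribed radiation
dose \cite{PPT} or towards equilibrium \cite{BK}. On long time intervals
one needs estimates for the optimal solution whose constants do not grow
with the terminal time. A model for this question is the Kolmogorov
equation
\begin{equation}\label{eq:kolmogorov}
  u_t+vu_x-\epsilon u_{vv}=f,
\end{equation}
in which diffusion acts on the velocity alone.

Dissipation of the full gradient can be recovered by placing mixed
derivatives in the energy. This is the method of hypocoercivity, due to
H\'erau and Nier \cite{HN} and Villani \cite{Villani}, which Georgoulis
\cite{Georgoulis} cast in variational form for \eqref{eq:kolmogorov}. Pim,
Pryer and Trenam \cite{PPT} use the resulting norm $\nh{\cdot}$ to pose a
tracking problem with target $\cD$ and regularisation parameter $\alpha$.
Their main result, \cite[Theorem 4.9]{PPT}, asserts that the state $u$ and
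the adjoint $z$ satisfy
\begin{equation}\label{eq:printed}
  \nh{u(T)}^2+\alpha\nh{z(0)}^2
  \le\frac{1}{\alpha\delta}\int_0^Te^{-\delta(T-t)}\nh{\cD(t)}^2\dd t,
\end{equation}
where $\delta>0$ is an explicit coercivity constant.

Estimates of this type are delicate because the state evolves forwards in
time and the adjoint backwards. Gr\"une, Schaller and Schiela
\cite{GSS19,GSS20} obtain exponentially weighted bounds by first bounding
the inverse of the optimality system uniformly in $T$, and then treating
the weight as a perturbation through a Neumann series. Breiten and Pfeiffer
\cite[Theorem 2.1]{BP} decouple the system by means of an algebraic Riccati
equation. These works treat general classes of stabilisable and detectable
systems. The argument in \cite{PPT} is more elementary, but its concluding
use of Gr\"onwall's inequality is not valid (see Remark
\ref{rem:gronwall}).

In fact \eqref{eq:printed} cannot be proved as it stands. We show that it
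fails for every admissible choice of the parameters once $T$ is large. What
we prove instead, for the same solutions and the same $\delta$, and for all
$\alpha,T>0$, is
\begin{equation}\label{eq:corrected}
  \nh{u(T)}^2+\frac{e^{-\delta T}}{\alpha}\nh{z(0)}^2
  \le\frac{1}{3\alpha\delta}\int_0^Te^{-\delta(T-t)}\nh{\cD(t)}^2\dd t.
\end{equation}
Thus the bound on $u(T)$ in \eqref{eq:printed} is true, and the whole of
\eqref{eq:printed} is true when $\alpha^2e^{\delta T}\le3$. The
counterexample shows that the factor $e^{-\delta T}$ is necessary. As in
\cite{PPT}, these are a priori estimates for solutions of the optimality
system with $u(0)=0$. We do not address existence for a general target.

The proof consists of applying an integrating factor to the difference
$\alpha\nh{u}^2-\nh{z}^2$. It needs no solution operator, perturbation
argument or Riccati equation, and its ingredients have earlier sources. The
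coercivity calculation comes from \cite{Georgoulis,PPT}, and the
cancellation of the coupling terms appears in \cite[Lemma 4.7]{PPT}; both
are proved again below. Exponential and piecewise exponential weights for
optimality systems are used in \cite{GSS19,BP}. Indefinite Lyapunov
functions are a classical tool for exponential dichotomies
\cite{Coppel,Palmer}. What we add is the observation that this indefinite
quantity satisfies a closed scalar inequality and has the right sign at
both ends of the time interval.

We fix notation in \S\ref{sec:setup} and verify coercivity in
\S\ref{sec:hypo}. The decay theorem is proved in \S\ref{sec:control},
together with a bound at intermediate times. The counterexample, on which
none of these proofs depends, is given in \S\ref{sec:counter}.

\section{Notation and problem setup}\label{sec:setup}

The setting is that of \cite{PPT}. Let
$\Omega:=(-x_{\max},x_{\max})\times(-1,1)$, with points $(x,v)$, and let
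$n_x$ be the first component of the outward unit normal. We write
$\Gamma_0$ for the two sides $v=\pm1$. Up to a null set, the other two
sides split into the inflow part $\Gamma^-$, where $vn_x<0$, and the
outflow part $\Gamma^+$, where $vn_x>0$. The inner product and norm of
$L^2(\Omega)$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$.

Throughout, $\epsilon>0$ and $\bM=(M_{ij})$ is a constant, symmetric,
positive semi-definite $2\times2$ matrix with
\begin{equation}\label{eq:admissible}
  4\epsilon M_{12}>M_{22}^2,
  \qquad\text{so that}\qquad
  \bN:=\begin{bmatrix}M_{12}&M_{22}/2\\ M_{22}/2&\epsilon\end{bmatrix}
  \text{ is positive definite.}
\end{equation}
The matrix $\bM$ may be singular. For $w,\phi\in H^1(\Omega)$ we set
\begin{equation}
  \cH w:=\big(w,\sqrt{\bM}\nabla w\big),\qquad
  \iph{w}{\phi}:=\ip{\cH w}{\cH\phi},\qquad
  \nh{w}^2:=\iph{w}{w}.
\end{equation}
The state and the adjoint take values in $V^-$ and $V^+$ respectively,
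where
\begin{equation}
  V^\pm:=\{w\in H^2(\Omega):\cH w=0\text{ on }\Gamma^\pm\cup\Gamma_0\}.
\end{equation}
Let $C_p$ be a Poincar\'e constant for these spaces, that is,
$\|w\|\le C_p\|\nabla w\|$ on $V^-\cup V^+$. Such a constant exists because
$w$ vanishes at $v=\pm1$. With $\lambda_-$ and $\lambda_+$ denoting the
least and greatest eigenvalue, the constant in \eqref{eq:printed} is
\begin{equation}\label{eq:delta}
  \delta:=\frac{\lambda_-(\bN)}{\max(1,\lambda_+(\bM))\,(1+C_p^2)}.
\end{equation}

\section{Hypocoercivity of the primal and adjoint forms}\label{sec:hypo}

On $H^2(\Omega)\times H^2(\Omega)$ we define
\begin{align}
  b(w,\phi)&:=\ip{w_x}{M_{12}\phi_x+M_{22}\phi_v}
     +\epsilon\iph{w_v}{\phi_v},\\
  a(w,\phi)&:=\iph{vw_x}{\phi}+\epsilon\iph{w_v}{\phi_v}
     =\ip{v\cH w_x}{\cH\phi}+b(w,\phi),\label{eq:a}\\
  a^*(w,\phi)&:=-\ip{v\cH w_x}{\cH\phi}+b(\phi,w).\label{eq:astar}
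\end{align}
The second equality in \eqref{eq:a} is the product rule
$\nabla(vw_x)=v\nabla w_x+(0,w_x)$. One calculation now handles both forms.

\begin{lemma}[Coercivity]\label{lem:coercive}
Assume \eqref{eq:admissible}. Then $a(w,w)\ge\delta\nh{w}^2$ for
$w\in V^-$, and $a^*(w,w)\ge\delta\nh{w}^2$ for $w\in V^+$.
\end{lemma}

\begin{proof}
The transport term
$\ip{v\cH w_x}{\cH w}=\frac12\int_{\partial\Omega}vn_x|\cH w|^2\dd s$ is
non-negative on $V^-$ and non-positive on $V^+$. In either case the form is
therefore at least
\begin{equation}
  b(w,w)=\ip{\nabla w}{\bN\nabla w}+\epsilon\|\sqrt{\bM}\nabla w_v\|^2
  \ge\lambda_-(\bN)\|\nabla w\|^2\ge\delta\nh{w}^2.
\end{equation}
The last step follows from
$\nh{w}^2\le(C_p^2+\lambda_+(\bM))\|\nabla w\|^2$ and \eqref{eq:delta}.
\end{proof}

\begin{remark}[The adjoint form]\label{rem:adjoint}
Two expressions for $a^*(w,\phi)$ are given in \cite[(4.4)]{PPT}, namely
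$a(\phi,w)$ and \eqref{eq:astar}. They differ by
$\int_{\partial\Omega}vn_x\,\cH w\cdot\cH\phi\dd s$. We take
\eqref{eq:astar}, since it is the one used in the stability analysis there
\cite[Lemma 4.4]{PPT}. The two agree when $w$ has compact support, so the
counterexample in \S\ref{sec:counter} applies to both.
\end{remark}

\section{Optimal control}\label{sec:control}

\subsection{The optimality system}

Let $\alpha,T>0$, $I:=(0,T)$ and $\cD\in C(I;H^1(\Omega))$. The tracking
problem is to minimise
\begin{equation}\label{eq:cost}
  J^T(u,f):=\frac12\int_0^T\Big(\nh{u-\cD}^2+\alpha\nh{f}^2\Big)\dd t
\end{equation}
subject to $u(0)=0$ and $\iph{u_t}{\phi}+a(u,\phi)=\iph{f}{\phi}$ for all
$\phi\in V^-$. After the substitution $f=z/\alpha$, the optimality system
of \cite{PPT} reads, for $t\in I$,
\begin{equation}\label{eq:system}
\begin{aligned}
  \alpha\iph{u_t}{\phi}+\alpha a(u,\phi)&=\iph{z}{\phi}
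    &&\forall\phi\in V^-, &\qquad u(0)&=0,\\
  -\iph{z_t}{\psi}+a^*(z,\psi)&=\iph{\cD-u}{\psi}
    &&\forall\psi\in V^+, &\qquad z(T)&=0.
\end{aligned}
\end{equation}
By a \emph{solution} we mean a pair $u\in C^1(I;V^-)$, $z\in C^1(I;V^+)$
that is continuous on $[0,T]$ with respect to $\nh{\cdot}$ and satisfies
\eqref{eq:system}. The hypothesis of \cite[Theorem 4.9]{PPT} is the
time-integrated form \cite[(4.27)]{PPT} of these equations. It implies
\eqref{eq:system}: test with $\eta(t)\phi$ and $\eta(t)\psi$, where
$\eta\in C_c^\infty(I)$, and use continuity in $t$.

\begin{theorem}[Corrected temporal decay]\label{thm:decay}
Assume \eqref{eq:admissible}, let $\delta$ be given by \eqref{eq:delta},
and let $(u,z)$ be a solution of \eqref{eq:system}. Then, for every
$\gamma\in(-2\delta,2\delta]$,
\begin{equation}\label{eq:decay}
  \alpha e^{\gamma T}\nh{u(T)}^2+\nh{z(0)}^2
  \le\frac{1}{2\delta+\gamma}\int_0^Te^{\gamma t}\nh{\cD(t)}^2\dd t.
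\end{equation}
In particular \eqref{eq:corrected} holds.
\end{theorem}

\begin{proof}
Take $\phi=u(t)$ and $\psi=z(t)$ in \eqref{eq:system}. By Lemma
\ref{lem:coercive},
\begin{equation}\label{eq:energies}
  \alpha\ddt\nh{u}^2+2\alpha\delta\nh{u}^2\le2\iph{u}{z},
  \qquad
  -\ddt\nh{z}^2+2\delta\nh{z}^2\le2\iph{\cD}{z}-2\iph{u}{z}.
\end{equation}
Adding these, we find that $Q:=\alpha\nh{u}^2-\nh{z}^2$ satisfies
\begin{equation}\label{eq:key}
  Q'+\gamma Q
  \le2\iph{\cD}{z}-(2\delta+\gamma)\nh{z}^2-(2\delta-\gamma)\alpha\nh{u}^2
  \le\frac{\nh{\cD}^2}{2\delta+\gamma},
\end{equation}
by Young's inequality. Multiply by $e^{\gamma t}$ and integrate over $I$.
Since $Q(T)=\alpha\nh{u(T)}^2$ and $Q(0)=-\nh{z(0)}^2$, the result is
\eqref{eq:decay}. Setting $\gamma=\delta$ and dividing by
$\alpha e^{\delta T}$ gives \eqref{eq:corrected}.
\end{proof}

\begin{remark}[Choices of the weight]
Multiplying \eqref{eq:corrected} by $3$ shows that \eqref{eq:printed} holds
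whenever $\alpha^2e^{\delta T}\le3$. For all $\alpha$ and $T$, the choices
$\gamma=2\delta$ and $\gamma=-\delta$ give
\begin{equation}
  \nh{u(T)}^2\le\frac{1}{4\alpha\delta}
     \int_0^Te^{-2\delta(T-t)}\nh{\cD(t)}^2\dd t,
  \qquad
  \nh{z(0)}^2\le\frac1\delta\int_0^Te^{-\delta t}\nh{\cD(t)}^2\dd t.
\end{equation}
The first bound has twice the rate stated in \eqref{eq:printed}. In the
second, the kernel decays with the distance from $t=0$, the time at which
the adjoint is evaluated.
\end{remark}

\begin{remark}[The use of Gr\"onwall's inequality]\label{rem:gronwall}
In \cite{PPT} the energy identity is first integrated over $(0,T)$, and
Gr\"onwall's inequality is then applied to the resulting bound
\cite[(4.35)]{PPT}. This would require the bound on every $(0,\tau)$ for
one and the same pair $(u,z)$. However, the pair changes with the terminal
time, and stopping the integration at $\tau<T$ leaves the negative term
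$-\frac12\nh{z(\tau)}^2$ on the left. In \eqref{eq:key} that term is kept
as part of $Q$, and the integrating factor works whatever the sign of $Q$.
\end{remark}

\subsection{Intermediate times}

The inequalities \eqref{eq:energies} also control the solution inside the
interval. The next result replaces the pointwise bound in
\cite[Remark 4.10]{PPT}, which at $\tau=T$ fails for the same reason as
\eqref{eq:printed}.

\begin{corollary}[Pointwise stability]\label{cor:pointwise}
Under the assumptions of Theorem \ref{thm:decay}, for every
$\tau\in[0,T]$,
\begin{equation}
  \alpha\nh{u(\tau)}^2+\nh{z(\tau)}^2
  \le\Big(\frac1\delta+\frac{4}{\delta^2\sqrt\alpha}\Big)
  \int_0^Te^{-\delta|t-\tau|}\nh{\cD(t)}^2\dd t.
\end{equation}
\end{corollary}

\begin{proof}
Let $S:=\alpha\nh{u}^2+\nh{z}^2$ and $\omega(t):=e^{-\delta|t-\tau|}$, and
let $W$ be the integral on the right, which we may assume finite. Since
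$|Q|\le S$, the sum of the inequalities \eqref{eq:energies} gives, for
$t\ne\tau$,
\begin{equation}
  (\omega Q)'\le\omega\big(2\iph{\cD}{z}-\delta S\big)
  \le\omega\Big(\frac2\delta\nh{\cD}^2-\frac\delta2S\Big).
\end{equation}
As $Q(0)\le0\le Q(T)$, integration yields
$\int_0^T\omega S\dd t\le4W/\delta^2$. Next,
$2|\iph{u}{z}|\le S/\sqrt\alpha$, so the two inequalities
\eqref{eq:energies} separately give
\begin{equation}
  \big(\omega\alpha\nh{u}^2\big)'\le\frac{\omega S}{\sqrt\alpha}
  \quad\text{on }(0,\tau),
  \qquad
  -\big(\omega\nh{z}^2\big)'
  \le\frac{\omega S}{\sqrt\alpha}+\frac{\omega}{\delta}\nh{\cD}^2
  \quad\text{on }(\tau,T).
\end{equation}
Integrating, adding and using $u(0)=z(T)=0$, we obtain
$S(\tau)\le W/\delta+\alpha^{-1/2}\int_0^T\omega S\dd t$, which proves the
claim.
\end{proof}

\section{A counterexample}\label{sec:counter}

We now construct a solution that vanishes for $t\ge1$ but has $z(0)\ne0$.
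For such a solution the left-hand side of \eqref{eq:printed} is a fixed
positive number, while the right-hand side tends to zero as $T\to\infty$.
We prescribe the state and read off the adjoint and the target from the
equations. The particular form of the state ensures that the target is
smooth even when $\bM$ is singular.

\begin{proposition}[Necessity of the correction]\label{prop:counter}
Fix $x_{\max},\epsilon,\alpha>0$ and $\bM$ as in \S\ref{sec:setup}. There
are smooth functions $u,z,\cD$ on $[0,\infty)\times\Omega$, compactly
supported in $[0,1]\times\Omega$, such that $z(0)\ne0$ and $(u,z)$ solves
\eqref{eq:system} for every $T\ge1$. Consequently, for each $\gamma>0$
there is a finite $\kappa_\gamma$, independent of $T$, with
\begin{equation}\label{eq:sharp}
  \int_0^Te^{-\gamma(T-t)}\nh{\cD(t)}^2\dd t
  =\kappa_\gamma e^{-\gamma T}\nh{z(0)}^2
  \qquad\text{for all }T\ge1,
\end{equation}
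and \eqref{eq:printed} fails whenever $T\ge1$ and
$\alpha^2\delta e^{\delta T}>\kappa_\delta$.
\end{proposition}

\begin{proof}
Consider the differential operators
\begin{equation}
\begin{aligned}
  \cK&:=v\partial_x-\epsilon\partial_v^2, &\qquad
  \cB&:=1-\operatorname{div}(\bM\nabla\,\cdot\,),\\
  \cK^*&:=-v\partial_x-\epsilon\partial_v^2, &
  \cC&:=2M_{12}\partial_x^2+2M_{22}\partial_x\partial_v.
\end{aligned}
\end{equation}
The product rule gives $\cB(vg_x)=v\cB g_x-\cC g$, and $\cB$ and $\cC$ have
constant coefficients. Hence
\begin{equation}\label{eq:commute}
  \cK\cB=\cB\cK+\cC,\qquad \cK^*\cB=\cB\cK^*-\cC,\qquad \cB\cC=\cC\cB.
\end{equation}
For $g\in C_c^\infty(\Omega)$ and any $\phi\in H^2(\Omega)$, integration by
parts produces no boundary terms, so
\begin{equation}\label{eq:parts}
  \iph{g}{\phi}=\ip{\cB g}{\phi},\qquad
  a(g,\phi)=\iph{\cK g}{\phi},\qquad
  a^*(g,\phi)=a(\phi,g)=\ip{\cK^*\cB g}{\phi}.
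\end{equation}
The first identity, with $\phi=g$, shows that $\cB$ is injective on
$C_c^\infty(\Omega)$.

Choose $0\ne\chi\in C_c^\infty(\Omega)$ and
$\theta\in C^\infty([0,\infty))$ with $\theta(0)=0$, $\theta'(0)=1$ and
$\theta=0$ on $[1,\infty)$. With $p:=\theta(t)\chi(x,v)$, set
\begin{equation}
  u:=\cB^2p,\qquad
  w:=\alpha(\cB p_t+\cK\cB p+\cC p),\qquad
  z:=\cB w,\qquad
  \cD:=u-z_t+\cK^*z-\cC w.
\end{equation}
These functions are smooth, are supported in
$[0,1]\times\operatorname{supp}\chi$, and vanish for $t\ge1$. By
\eqref{eq:commute},
\begin{align}
  z&=\alpha\big(u_t+(\cB\cK+\cC)\cB p\big)=\alpha(u_t+\cK u),\\
  \cB(\cD-u+z_t)&=\cB\cK^*z-\cC z=\cK^*\cB z.
\end{align}
In view of \eqref{eq:parts}, both equations in \eqref{eq:system} hold at
every time and for all test functions in $H^2(\Omega)$. They therefore hold
in time-integrated form as well. Moreover $u(0)=0$, $z(T)=0$ for $T\ge1$,
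and $z(0)=\alpha\cB^2\chi\ne0$.

Finally, \eqref{eq:sharp} holds with
$\kappa_\gamma:=\nh{z(0)}^{-2}\int_0^1e^{\gamma t}\nh{\cD(t)}^2\dd t$.
Since $u(T)=0$, inequality \eqref{eq:printed} reduces for this solution to
$\alpha^2\delta e^{\delta T}\le\kappa_\delta$.
\end{proof}

\begin{remark}[Sharpness]
By \eqref{eq:sharp}, no smaller positive rate and no larger
$T$-independent constant can restore \eqref{eq:printed}. Nor does it help
to replace $z(0)$ by $f(0)=z(0)/\alpha$. If the coefficient of
$\nh{z(0)}^2$ in \eqref{eq:corrected} is replaced by $c(T)$, and the
estimate is to remain true for all solutions, then
$c(T)\le\kappa_\delta e^{-\delta T}/(3\alpha\delta)$ for $T\ge1$. The
coefficient in \eqref{eq:corrected} is thus optimal up to a factor
independent of $T$.
\end{remark}

\begin{remark}[The example is a minimiser]
Let $T\ge1$ and $f:=z/\alpha$, and let $(u+y,f+g)$ be another admissible
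pair of finite cost. Then $y(0)=0$ and
$\iph{y_t}{\phi}+a(y,\phi)=\iph{g}{\phi}$ on $V^-$. For the functions
constructed above we may take $\phi=z$ here and $\psi=y$ in the adjoint
equation. Subtracting gives
$\iph{u-\cD}{y}+\alpha\iph{f}{g}=\ddt\iph{y}{z}$, whose integral over $I$
is zero. Therefore
\begin{equation}
  J^T(u+y,f+g)=J^T(u,f)+\frac12\int_0^T\Big(\nh{y}^2+\alpha\nh{g}^2\Big)\dd t,
\end{equation}
and $(u,f)$ is the unique minimiser of \eqref{eq:cost} for this target.
\end{remark}

\section{Concluding remarks}

The decay of the terminal state asserted in \cite{PPT} follows from the
single inequality \eqref{eq:key}. The same inequality gives the correct
weight for the initial adjoint, whose stated bound fails on long time
intervals.

The Kolmogorov equation enters \S\ref{sec:control} only through Lemma
\ref{lem:coercive}. Theorem \ref{thm:decay} and Corollary
\ref{cor:pointwise} therefore hold for any system of the form
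\eqref{eq:system} whose two bilinear forms are coercive in $\nh{\cdot}$ on
their respective spaces. This includes any spatial semi-discretisation of
that form with a common coercivity constant $\delta_h>0$, which then takes
the place of $\delta$. The argument relies on the exact cancellation of the
coupling terms in \eqref{eq:energies}, and we make no claim for problems
with control constraints.

\end{document}
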